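# EXACT CONVERGENCE DOMAIN OF THE AOR-LIKE MATRIX SPLITTING ITERATION FOR GENERALIZED ABSOLUTE VALUE EQUATIONS UNDER A $p$-NORM BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Lin's AOR-like matrix splitting iteration for the equation $Ax-B|x|=b$ with $A=M-N$. For $1\le p\le\infty$ and $0<\nu<1$, we determine all positive parameters $(\omega,r)$ for which the method converges, from all initial vectors, for every equation of every order with $\|M^{-1}N\|_p+\|M^{-1}B\|_p\le\nu$. This domain is explicit and strictly contains the domains given by Lin. It depends on $p$ only along its boundary, where convergence is decided by a root-of-unity test. On this domain we also find the exact worst-case convergence factor, which is smallest only at $\omega=r=1$.

**Keywords** Generalized absolute value equations, matrix splitting, AOR method, convergence domain.

**MSC(2010)** 65F10, 65H10.

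## 1. Introduction

This paper concerns the generalized absolute value equation (GAVE)

$$Ax-B|x|=b, \tag{1.1}$$

with $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ taken entrywise. It goes back to Rohn [10] and covers the linear complementarity problem. The case $B=I$ is called the absolute value equation (AVE).

Ke and Ma [3] introduced an SOR-like iteration for the AVE. Liu, Luo, Chen and Han [8] enlarged its convergence range to $0<\omega<2/(1+\sqrt\nu)$, where $\nu=\|A^{-1}\|_2<1$, and showed that $\omega=1$ minimizes their bound on the rate. Li, Chen and Han [6] gave sufficient conditions for a broad family of relaxed splitting methods.

For a splitting $A=M-N$, Lin [7] proposed a method with two parameters $\omega$ and $r$, modelled on the AOR method [2]. Theorem 2.1 of [7] proves convergence when a certain non-negative $3\times3$ matrix $T(\omega,r)$ has spectral radius below one. The main result, [7, Theorem 2.2], puts

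$$\eta=\|M^{-1}\|_p+\|M^{-1}B\|_p,\qquad \theta=\max\{\|N\|_p,1\},\qquad p\in\{1,2,\infty\},$$

assumes $\eta\theta<1$, and lists the parameters for which $\|T(\omega,r)\|_\infty<1$. That description is sharp for the inequality $\|T\|_\infty<1$, but it does not say where the method itself stops converging.

We answer this question in the worst-case sense, for every $p\in[1,\infty]$, under the weaker assumption

$$\|M^{-1}N\|_p+\|M^{-1}B\|_p\le\nu<1. \tag{1.2}$$

Theorem 2.2 below gives a necessary and sufficient condition on $(\omega,r)$ for convergence on all problems satisfying (1.2), boundary cases included. Theorem 2.1 gives the exact worst-case factor and its minimizer. This settles the worst-case form of the optimal parameter question raised in [7].

For example, at $(\omega,r)=(4/3,2/3)$ the test $\rho(T)<1$ requires $\|M^{-1}\|_p\|N\|_p+\|M^{-1}B\|_p<1/4$. The exact requirement in (1.2) is $\nu<\sqrt3/2$ for $p=2$, and $\nu\le\sqrt3/2$ for $p\ne2$.

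Our upper bound adapts the small-gain argument of Zames [11], with exponential weights as in [1, 5]. The Marcinkiewicz–Zygmund inequality [9] carries it to all $p$-norms. This step relies on the entrywise form of the non-linearity, and Example 3.3 shows that the conclusion fails under a Lipschitz bound alone. On the boundary we reduce the non-linear iteration to a linear one and apply a theorem of Lemmens and van Gaans [4].

Section 2 contains the results, their proofs and the comparison with [7]. Section 3 gives examples, and Section 4 concludes.

**Notations.** We write $\|\cdot\|_p$ for the vector $p$-norm and its operator norm, and $\rho(\cdot)$ for the spectral radius. The vector of ones is $\mathbf 1$, and $S_n$ is the cyclic shift $S_n(x_1,\dots,x_n)^{\mathrm T}=(x_n,x_1,\dots,x_{n-1})^{\mathrm T}$. For a Hilbert space $\mathcal H$ with norm $\|\cdot\|$, we equip $\mathcal H^n$ with the norm

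$$[f]_p=\big\|(\|f_1\|,\dots,\|f_n\|)^{\mathrm T}\big\|_p .$$

A matrix $C$ acts on $\mathcal H^n$ by $(Cf)_i=\sum_jC_{ij}f_j$, and an operator on $\mathcal H$ acts entrywise.

## 2. Main results

**Method 2.1** ([7]). Let $A=M-N$ with $M$ non-singular, and let $\omega,r>0$. From arbitrary $x^{(0)},z^{(0)},y^{(0)}\in\mathbb R^n$, compute

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}(z^{(k)}+By^{(k)}+b),\\ z^{(k+1)}=rNx^{(k+1)}+(\omega-r)Nx^{(k)}+(1-\omega)z^{(k)},\\ y^{(k+1)}=r|x^{(k+1)}|+(\omega-r)|x^{(k)}|+(1-\omega)y^{(k)}.\end{cases}$$

Throughout, $1\le p\le\infty$, $0<\nu<1$ and

$$a=1-\omega,\quad P=M^{-1}N,\quad Q=M^{-1}B,\quad G(x)=Px+Q|x|+M^{-1}b .$$

Let $\mathcal C_p(\nu)$ be the class of all real problems $(M,N,B,b)$, of all orders, with $\|P\|_p+\|Q\|_p\le\nu$. For each of them $G$ is a contraction, so (1.1) has a unique solution $x^*$. The restriction $\nu<1$ is needed, since $x-|x|=1$ has no solution. We say that Method 2.1 *converges on* $\mathcal C_p(\nu)$ if $x^{(k)}\to x^*$ for every problem in the class and all initial vectors.

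The vectors $s^{(k)}=M^{-1}(z^{(k)}+By^{(k)}+b)$ satisfy

$$x^{(k+1)}-ax^{(k)}=\omega s^{(k)},\qquad s^{(k+1)}-as^{(k)}=rG(x^{(k+1)})+(\omega-r)G(x^{(k)}).$$

Hence

$$x^{(k+2)}-2ax^{(k+1)}+a^2x^{(k)}=\omega\big[rG(x^{(k+1)})+(\omega-r)G(x^{(k)})\big]. \tag{2.1}$$

Conversely, Method 2.1 produces every solution of (2.1), because $z^{(0)}$ can be chosen to give any $x^{(1)}$. With

$$e^{(k)}=x^{(k)}-x^*,\qquad u^{(k)}=|x^{(k)}|-|x^*|,\qquad g^{(k)}=Pe^{(k)}+Qu^{(k)},$$

equation (2.1) becomes

$$e^{(k+2)}-2ae^{(k+1)}+a^2e^{(k)}=\omega\big[rg^{(k+1)}+(\omega-r)g^{(k)}\big]. \tag{2.2}$$

For complex $\lambda$ define

$$H(\lambda)=\frac{\omega(r\lambda+\omega-r)}{(\lambda-a)^2},\qquad F(\lambda)=|\lambda-a|^2-\nu\omega|r\lambda+\omega-r|,$$

and let

$$R=R_\nu(\omega,r)=\max\{|\lambda|:F(\lambda)\le0\}.$$

The set $\{F\le0\}$ is compact and contains $a$, so $R\ge|a|$. It consists of the roots of

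$$(\lambda-a)^2=\mu\,\omega(r\lambda+\omega-r) \tag{2.3}$$

for complex $|\mu|\le\nu$. Equation (2.3) has the form of the classical AOR eigenvalue relation [2].

To describe the domain, put

$$\sigma=\sqrt{1-\nu^2},\qquad \omega_1=\frac2{1+\sqrt{1+\sigma}},\qquad \omega_2=\frac2{1+\sqrt{1-\sigma}},$$

$$\Delta(\omega)=\begin{cases}\omega^2+\dfrac{8(1-\omega)}{1-\sigma},&0<\omega<\omega_1,\\[2mm] \dfrac{(2-\omega)^4}{\nu^2\omega^2},&\omega_1\le\omega\le\omega_2,\\[2mm] \omega^2-\dfrac{8(\omega-1)}{1+\sigma},&\omega_2<\omega<2.\end{cases}$$

For $0<\omega<2$, let $\lambda_0=e^{\mathrm i\phi}$, where

$$\phi=\pi\ \text{ if }\omega\in[\omega_1,\omega_2],\qquad \phi=\arccos\Big(1-\frac{\sigma\omega^2}{2|1-\omega|}\Big)\ \text{ otherwise}.$$

We need four lemmas, of which the first two are known.

**Lemma 2.1** ([9]). *For a real $n\times n$ matrix $C$ and $f\in\mathcal H^n$, one has $[Cf]_p\le\|C\|_p[f]_p$.*

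**Proof.** For $p=\infty$ this is the triangle inequality. For $p<\infty$, regard $\mathcal H$ as a real Hilbert space and let $\Gamma$ be a standard Gaussian vector in the span of $f_1,\dots,f_n$. On this span $\mathbb E|\langle\Gamma,h\rangle|^p=c_p\|h\|^p$ with $c_p>0$. Apply $\|Cx\|_p^p\le\|C\|_p^p\|x\|_p^p$ to $x_i=\langle\Gamma,f_i\rangle$ and take expectations. □

Thus, for a problem in $\mathcal C_p(\nu)$ and $f,v\in\mathcal H^n$ with $\|v_i\|\le\|f_i\|$ for all $i$,

$$[Pf+Qv]_p\le\|P\|_p[f]_p+\|Q\|_p[v]_p\le\nu[f]_p. \tag{2.4}$$

**Lemma 2.2** ([4]). *Let $p\ne2$, and let $C$ be a real square matrix with $\|C\|_p\le1$. There is an integer $q\ge1$ such that $C^{kq}x$ converges for every $x$ as $k\to\infty$. In particular, every eigenvalue of $C$ of modulus one is a root of unity.*

**Lemma 2.3.** *Let $0<\omega<2$. Then $\min_{|\lambda|=1}F(\lambda)$ has the same sign as $\Delta(\omega)-(2r-\omega)^2$. If this minimum is zero, it is attained exactly at $\lambda_0$ and $\bar\lambda_0$.*

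**Proof.** For $|\lambda|=1$ put $t=|\lambda-1|^2/\omega^2\in[0,4/\omega^2]$. Then

$$|\lambda-a|^2=\omega^2(1+at),\qquad |r\lambda+\omega-r|^2=\omega^2\big(1+r(r-\omega)t\big). \tag{2.5}$$

At $t=0$ we have $F(1)=(1-\nu)\omega^2>0$. For $t>0$, $F(\lambda)$ has the sign of

$$\psi(t)-\nu^2r(r-\omega),\qquad\text{where }\ \psi(t)=\frac{\sigma^2}{t}+2a+a^2t .$$

The function $\psi$ is strictly convex and has a unique minimizer $t_0$ on $(0,4/\omega^2]$. If $\sigma\omega^2<4|a|$, that is, if $\omega\notin[\omega_1,\omega_2]$, then $t_0=\sigma/|a|$ and $\psi(t_0)=2(a+\sigma|a|)$. Otherwise $t_0=4/\omega^2$.

In both cases $t_0$ corresponds to $\lambda_0$ and $\bar\lambda_0$, and substitution gives $\omega^2+4\psi(t_0)/\nu^2=\Delta(\omega)$. The claim follows from $4r(r-\omega)=(2r-\omega)^2-\omega^2$. □

**Lemma 2.4.** *Let $\lambda,\mu$ satisfy (2.3) with $0<|\lambda|\le1$ and $|\mu|\le\nu$. Assume that $p=2$, or $\mu/\nu$ is a root of unity, or $|\mu|<\nu$. Then for some problem in $\mathcal C_p(\nu)$ and some initial vectors,*

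$$\limsup_{k\to\infty}|\lambda|^{-k}\|e^{(k)}\|_p>0 .$$

*If $\mu\neq0$, the problem can be taken to be an AVE with $M=A$.*

**Proof.** We first find a real matrix $C$ with $\|C\|_p\le\nu$ and eigenvalue $\mu$.

If $p=2$, take $|\mu|$ times a plane rotation. If $(\mu/\nu)^n=1$, take $\nu S_n$. If $|\mu|<\nu$, choose an odd $n\ge3$ with $|\mu|\le\nu\cos(\pi/n)$ and put $\varepsilon=e^{2\pi\mathrm i/n}$. Then $\mu/\nu$ lies in the polygon spanned by the powers of $\varepsilon$. So $\mu=\nu\varepsilon^j(c_0+c_1\varepsilon)$ for some $j$ and some $c_0,c_1\ge0$ with $c_0+c_1\le1$. Take $C=\nu S_n^j(c_0I+c_1S_n)$.

If $\mu\ne0$, then $C$ is non-singular in each case; in the last one this holds because $n$ is odd. We then set $(M,N,B)=(C^{-1},0,I)$. If $\mu=0$ we set $(M,N,B)=(I,0,C)$. Choose $b$ so that $x^*=\mathbf 1$.

Let $Cv=\mu v$, with $\|v\|_\infty=1$ and $v_i=1$ for some $i$. The vectors $x^{(k)}=\mathbf 1+\operatorname{Re}(\lambda^kv)$ are non-negative, so $G(x^{(k)})=\mathbf 1+\operatorname{Re}(\mu\lambda^kv)$. By (2.3) they solve (2.1). Finally, $|\lambda|^{-k}e_i^{(k)}=\cos(k\arg\lambda)$ does not tend to zero. □

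We can now determine the convergence factor.

**Theorem 2.1.** *Let $1\le p\le\infty$, $0<\nu<1$ and $\omega,r>0$.*

(i) *For each $\tau>R$ there is a constant $K$, depending only on $\nu,\omega,r,\tau$, such that for all problems in $\mathcal C_p(\nu)$ and all initial vectors,*

$$\|e^{(k)}\|_p\le K\tau^k\big(\|e^{(0)}\|_p+\|e^{(1)}\|_p\big),\qquad k\ge0 .$$

(ii) *$R\ge\nu$, with equality if and only if $\omega=r=1$.*

(iii) *If $R\le1$, then $R$ is the supremum of $\limsup_k\|e^{(k)}\|_p^{1/k}$ over all problems in $\mathcal C_p(\nu)$ and all initial vectors.*

**Proof.** (i) Write $H(\lambda)=\sum_{j\ge1}h_j\lambda^{-j}$ for $|\lambda|>|a|$. Solving (2.2) gives

$$e^{(k)}=d^{(k)}+\sum_{j=1}^kh_jg^{(k-j)}, \tag{2.6}$$

where $d^{(0)}=e^{(0)}$, $d^{(1)}=e^{(1)}-\omega rg^{(0)}$ and $d^{(k+2)}=2ad^{(k+1)}-a^2d^{(k)}$. Since $\tau>|a|$ and $\|g^{(0)}\|_p\le\nu\|e^{(0)}\|_p$, there is $K_0=K_0(\nu,\omega,r,\tau)$ with

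$$\sum_{k\ge0}\tau^{-k}\|d^{(k)}\|_p\le K_0\big(\|e^{(0)}\|_p+\|e^{(1)}\|_p\big).$$

Let $\gamma=\max_{|\lambda|=\tau}|H(\lambda)|$. Then $\nu\gamma<1$, because $\tau>R$.

Fix $m$, and let $\mathcal H=\mathbb C^{m+1}$ with $\|f\|^2=\sum_{k=0}^m\tau^{-2k}|f_k|^2$. Regard $e_i=(e_i^{(k)})_{k=0}^m$ as an element of $\mathcal H$, and do the same for $u,g,d$. After multiplication by $\tau^{-k}$, the convolution in (2.6) is a finite section of the Toeplitz operator with symbol $H(\tau e^{\mathrm it})$. Its norm on $\mathcal H$ is therefore at most $\gamma$.

Since $|u_i^{(k)}|\le|e_i^{(k)}|$, inequality (2.4) gives $[e]_p\le[d]_p+\gamma\nu[e]_p$. Hence

$$\tau^{-m}\|e^{(m)}\|_p\le[e]_p\le\frac{[d]_p}{1-\nu\gamma}\le\frac{K_0}{1-\nu\gamma}\big(\|e^{(0)}\|_p+\|e^{(1)}\|_p\big).$$

(ii) Suppose $R\le\nu$. Then $\Phi(s)=\nu H(\nu/s)$ is a holomorphic self-map of the open unit disc with $\Phi(0)=0$ and $\Phi(\nu)=\nu$. Schwarz's lemma gives $\Phi(s)=s$. So $H(\lambda)=1/\lambda$, which forces $\omega=r=1$. Conversely, for $\omega=r=1$ the set $\{F\le0\}$ is the disc $|\lambda|\le\nu$.

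(iii) By (i), the supremum is at most $R$. Take a root $\lambda$ of (2.3) with $|\lambda|=R>0$ and $|\mu|\le\nu$. Replace $\mu$ by $s\mu$ with $0<s<1$. The new equation has a root $\lambda_s$ that tends to $\lambda$ as $s\to1$, and $|\lambda_s|\le R\le1$. For $s$ near $1$, Lemma 2.4 shows that the supremum is at least $|\lambda_s|$. □

The next theorem is the main result.

**Theorem 2.2.** *Let $1\le p\le\infty$, $0<\nu<1$ and $\omega,r>0$. Method 2.1 converges on $\mathcal C_p(\nu)$ if and only if $\omega<2$ and one of the following conditions holds:*

(1) *$(2r-\omega)^2<\Delta(\omega)$;*

(2) *$(2r-\omega)^2=\Delta(\omega)$, $p\ne2$, and the unimodular number $\zeta=1/(\nu H(\lambda_0))$ is not a root of unity.*

*Under (1) the convergence is R-linear, with worst-case factor $R<1$. Under (2) one has $R=1$. If $\omega<2$ and neither condition holds, the method already fails for an AVE in $\mathcal C_p(\nu)$ with $M=A$.*

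**Proof.** We distinguish four cases, with $0<\omega<2$ in the last three.

**Case A:** $\omega\ge2$. Take $M=I$, $N=B=0$ and $b=0$. Then $x^{(k)}=a^k\mathbf 1$ solves (2.1) and does not tend to $x^*=0$.

**Case B:** condition (1) holds. By Lemma 2.3, $\nu|H|<1$ on the unit circle. The function $H$ is holomorphic for $|\lambda|>|a|$ and vanishes at infinity. By the maximum principle, $\nu|H|<1$ for all $|\lambda|\ge1$. Hence $R<1$, and Theorem 2.1 applies.

**Case C:** neither (1) nor (2) holds. If $(2r-\omega)^2>\Delta(\omega)$, Lemma 2.3 gives a unimodular $\lambda$ with $F(\lambda)<0$. Then $\mu=1/H(\lambda)$ satisfies $0<|\mu|<\nu$. If $(2r-\omega)^2=\Delta(\omega)$, take $\lambda=\lambda_0$ and $\mu=\nu\zeta$; here $p=2$ or $\zeta$ is a root of unity. In both situations Lemma 2.4 gives an AVE with $e^{(k)}\not\to0$.

**Case D:** condition (2) holds. Since $\zeta\ne\pm1$, we have $0<\phi<\pi$. By Lemma 2.3, $\nu|H|\le1$ on the unit circle, with equality exactly at $\lambda_0,\bar\lambda_0$. The maximum principle gives $R=1$. Suppose that $e^{(k)}\not\to0$ for some problem in $\mathcal C_p(\nu)$. We derive a contradiction in four steps.

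*Step 1: a Hilbert space in which the shift is unitary.* Put

$$\tau_l=1+\frac1l,\qquad \kappa_l=\sum_{k\ge0}\tau_l^{-2k}\|e^{(k)}\|_2^2,\qquad l\ge1 .$$

Each $\kappa_l$ is finite by Theorem 2.1 (i), and $\kappa_l\to\infty$. Let $V$ be the space of complex sequences $f=(f_k)_{k\ge0}$ with $\sup_l\kappa_l^{-1}\sum_k\tau_l^{-2k}|f_k|^2<\infty$. Fix a free ultrafilter $\mathcal U$ on the positive integers and define

$$\langle f,h\rangle=\lim_{l\to\mathcal U}\frac1{\kappa_l}\sum_{k\ge0}\tau_l^{-2k}f_k\overline{h_k}.$$

Let $\mathcal H$ be the completion of $V$ modulo null vectors. The identity

$$\sum_{k\ge0}\tau_l^{-2k}|f_{k+1}|^2=\tau_l^2\Big(\sum_{k\ge0}\tau_l^{-2k}|f_k|^2-|f_0|^2\Big)$$

shows that the shift $(Ef)_k=f_{k+1}$ maps $V$ onto $V$ and preserves the seminorm. So $E$ is unitary on $\mathcal H$. Put

$$\mathcal K=\ker(E-\lambda_0I)\oplus\ker(E-\bar\lambda_0I).$$

By the spectral theorem,

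$$\nu\|H(E)h\|\le\|h\|,\quad\text{and equality implies } h\in\mathcal K \text{ and } H(E)h\in\mathcal K. \tag{2.7}$$

Call a pair $f,v\in\mathcal H^n$ *admissible* if

$$f=H(E)(Pf+Qv)\quad\text{and}\quad\|v_i\|\le\|f_i\|\ \text{ for all } i.$$

The sequences $e_i=(e_i^{(k)})_{k\ge0}$ and $u_i=(u_i^{(k)})_{k\ge0}$ belong to $V$, and $\sum_i\|e_i\|^2=1$. By (2.2), the pair $(e,u)$ is admissible. Since $|u_i^{(k+m)}-u_i^{(k)}|\le|e_i^{(k+m)}-e_i^{(k)}|$, so is $((E^m-I)e,(E^m-I)u)$ for every $m\ge0$.

*Step 2: equality in the estimates.* We claim that there is an index set $J$ such that $e_J\neq0$, $P_{ij}=Q_{ij}=0$ for $i\in J$ and $j\notin J$, and every admissible pair satisfies

$$f_i\in\mathcal K\quad(i\in J),\qquad\|v_j\|=\|f_j\|\quad(j\in J_0). \tag{2.8}$$

Here $J_0=\{j\in J:Q_{ij}\ne0\text{ for some }i\in J\}$.

For $p<\infty$ take $J=\{1,\dots,n\}$. By (2.7) and (2.4),

$$\nu[f]_p\le[Pf+Qv]_p\le\|P\|_p[f]_p+\|Q\|_p[v]_p\le\nu[f]_p,$$

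so equality holds throughout. The $p$-norm is strictly monotone on non-negative vectors. Thus $\nu\|f_i\|=\|(Pf+Qv)_i\|$ for all $i$, and if $Q\ne0$ then $\|v_j\|=\|f_j\|$ for all $j$. Together with (2.7), this gives (2.8).

For $p=\infty$ put $W=(|P|+|Q|)/\nu$, whose row sums are at most one. Every admissible pair satisfies

$$\|f_i\|\le\frac{\|(Pf+Qv)_i\|}{\nu}\le\frac1\nu\sum_j\big(|P_{ij}|\|f_j\|+|Q_{ij}|\|v_j\|\big)\le\sum_jW_{ij}\|f_j\|. \tag{2.9}$$

Let $L$ be the set of indices at which $\|e_i\|$ is maximal. By (2.9) for $(e,u)$, each row of $W$ indexed by $L$ has sum one and is supported in $L$. Hence there is a probability vector $\alpha$, supported in $L$, with $\alpha^{\mathrm T}W=\alpha^{\mathrm T}$.

Let $J$ be the support of $\alpha$. Then $e_J\ne0$, and $W_{ij}=0$ for $i\in J$, $j\notin J$. Multiply (2.9) by $\alpha_i$ and sum over $i$. The two ends agree, so all inequalities in (2.9) are equalities for $i\in J$. This again gives (2.8).

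*Step 3: the absolute value becomes linear.* We show that $u_j=\pm e_j$ in $\mathcal H$ for each $j\in J_0$. Assume first that $x_j^*\ge0$. Put $\xi_k=x_j^{(k)}$ and $w_k=\max\{-\xi_k,0\}$. Then $0\le w_k\le|e_j^{(k)}|$, so $w\in V$, and $u_j=e_j+2w$.

Since $e_j^{(k)}\le\xi_k$, we have for all $k,m\ge0$

$$e_j^{(k)}w_k\le-w_k^2,$$

$$4e_j^{(k+m)}w_k\le4\max\{\xi_{k+m},0\}\,w_k\le(\xi_{k+m}-\xi_k)^2-(|\xi_{k+m}|-|\xi_k|)^2 .$$

Hence the real numbers $c_m=\langle E^me_j,w\rangle$ satisfy

$$c_0\le-\|w\|^2,\qquad 4c_m\le\|(E^m-I)e_j\|^2-\|(E^m-I)u_j\|^2=0,$$

where the last equality comes from (2.8).

Because $e_j\in\mathcal K$, we have $c_m=c\cos(m\phi+\delta)$ with $c\ge0$ and $\delta$ real. Steps of length $\phi\in(0,\pi)$ cannot skip an open half-circle, so $\cos(m\phi+\delta)>0$ for some $m\ge0$. Therefore $c=0$. It follows that $w=0$ and $u_j=e_j$ in $\mathcal H$. If $x_j^*<0$, the same argument for $-x_j^{(k)}$ and $-x_j^*$ gives $u_j=-e_j$.

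*Step 4: the contradiction.* By Steps 2 and 3, there is a diagonal matrix $D$ with diagonal entries $\pm1$ such that

$$e_J=H(E)Ce_J,\qquad C=P_{JJ}+Q_{JJ}D,\qquad\|C\|_p\le\nu .$$

The entries of $e_J$ lie in $\mathcal K$ and are not all zero. So $E$ has an eigenvector $\chi$, with eigenvalue $\lambda\in\{\lambda_0,\bar\lambda_0\}$, for which $\beta=(\langle e_i,\chi\rangle)_{i\in J}\ne0$. Taking inner products with $\chi$ gives $\beta=H(\lambda)C\beta$. Thus $\zeta$ or $\bar\zeta$ is an eigenvalue of $C/\nu$, contrary to Lemma 2.2. □

Three consequences follow. The first identifies the parameters that can be used without knowing $\nu$.

**Corollary 2.1.** *Let $1\le p\le\infty$ and $\omega,r>0$. Method 2.1 converges from all initial vectors for every problem with $\|M^{-1}N\|_p+\|M^{-1}B\|_p<1$ if and only if*

$$r<\sqrt2\quad\text{and}\quad\omega\le\frac{2-r^2}{2-r}.$$

**Proof.** By Theorem 2.2 and Lemma 2.3, convergence for all $\nu<1$ means that $\omega<2$ and $|H|\le1$ on the unit circle. By (2.5), the latter says $r(r-\omega)\le2a+a^2t$ for $0<t\le4/\omega^2$. This is equivalent to $\omega(2-r)\le2-r^2$.

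Note that $2-r^2<2(2-r)$ for all $r$. If $\omega<2$, this rules out $r\ge2$, and the stated conditions follow. The same inequality shows that the stated conditions imply $\omega<2$. □

This region contains the square $(0,1]^2$ and reaches $\omega=4-2\sqrt2$ at $r=2-\sqrt2$.

**Corollary 2.2.** *For $r=\omega$, Method 2.1 converges on $\mathcal C_p(\nu)$ if and only if $0<\omega<2/(1+\sqrt\nu)$.*

**Proof.** For $0<\omega<2$, the minimum of $F$ on the unit circle is $(1-|a|)^2-\nu\omega^2$. It is positive exactly in the stated range. When it is zero, $\lambda_0=-1$ and $\zeta$ is real, so (2) fails. □

Hence the range found in [8] for the AVE and $p=2$ is exact, and it extends to all splittings in $\mathcal C_p(\nu)$ and all $p$.

**Corollary 2.3.** *Let $\rho(|M^{-1}N|+|M^{-1}B|)\le\nu$ with $0<\nu<1$. If $0<\omega<2$ and condition (1) holds, then Method 2.1 converges R-linearly to the unique solution of (1.1).*

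**Proof.** Choose $\nu'\in(\nu,1)$ with $\nu'|H|<1$ on the unit circle, so that $R_{\nu'}<1$ as in Case B. There is a positive vector $d$ with $(|P|+|Q|)d\le\nu'd$. Scaling by $\operatorname{diag}(d)$ commutes with the absolute value, so we may assume $\||P|+|Q|\|_\infty\le\nu'$.

Then $G$ is a $\nu'$-contraction in the $\infty$-norm, and $[Pf+Qv]_\infty\le\nu'[f]_\infty$ whenever $\|v_i\|\le\|f_i\|$ for all $i$. The proof of Theorem 2.1 (i) uses only these two properties of the problem. □

**Remark 2.1** (Comparison with [7]). Put $\tilde\nu=\|M^{-1}\|_p\|N\|_p+\|M^{-1}B\|_p$, and exclude the trivial case $\tilde\nu=0$. Then $\|P\|_p+\|Q\|_p\le\tilde\nu\le\eta\theta$. The matrix $T(\omega,r)$ of [7, (2.10)] has characteristic polynomial

$$(\lambda-|a|)\big[(\lambda-|a|)^2-\tilde\nu\omega(r\lambda+|\omega-r|)\big].$$

Its Perron root is the larger root of the quadratic factor. So $\rho(T)<1$ is equivalent to

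$$0<\omega<2,\qquad \nu\omega(r+|\omega-r|)<(1-|1-\omega|)^2 \tag{2.10}$$

with $\nu=\tilde\nu$.

Condition (2.10) implies $\nu<1$. By the triangle inequality it also gives $F>0$ on the unit circle, which is condition (1). Therefore Theorem 2.2 contains both theorems of [7]. It also contains the domains $\|T\|_1<1$ and $\|T\|_2<1$ proposed there for further study.

The inclusion is strict for every $\nu\in(0,1)$. Indeed, (2.10) forces

$$r<\frac{(1+\nu)\omega}{2\nu}\qquad\text{and}\qquad\omega<\frac2{1+\sqrt\nu}.$$

Condition (1) holds on all of $(0,1]^2$. It also holds for some $r$, for instance $r=\omega/2$, exactly when

$$0<\omega<\omega_3:=\frac2{1+\sqrt{(1-\sigma)/2}},$$

and $\omega_3>2/(1+\sqrt\nu)$.

## 3. Numerical examples

All values in this section come from closed formulas.

**Example 3.1.** For the linear complementarity problem in [7, Example 3.1], Figure 1 of that paper reports $\eta$ and $\|N\|_\infty$ for three splittings. Table 1 lists the values of $\omega$ for which some $r$ is guaranteed to give convergence. The last two columns use only the bound $\nu=\eta\theta$.

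**Table 1.** Admissible ranges of $\omega$, rounded to three decimals.

| Splitting | $\eta$ | $\theta$ | [7, Theorem 2.2] | Condition (2.10) | Condition (1) |
|---|---|---|---|---|---|
| AOR | 0.4167 | 1 | (0, 1.188) | (0, 1.215) | (0, 1.648) |
| AOR-GS | 0.3846 | 1 | (0, 1.202) | (0, 1.234) | (0, 1.672) |
| AOR-HS | 0.4167 | 2 | (0.857, 1.035) | (0, 1.046) | (0, 1.358) |

**Example 3.2** (A boundary point). Let $\omega=4/3$, $r=2/3$ and $\nu=\sqrt3/2$. Then $\sigma=1/2$ and $\Delta(\omega)=0=(2r-\omega)^2$. Moreover,

$$\lambda_0=\frac{-1+2\sqrt2\,\mathrm i}{3},\qquad\zeta=\frac{-1+\sqrt2\,\mathrm i}{\sqrt3}.$$

Since $(\zeta+\bar\zeta)^2=4/3$ is not an algebraic integer, $\zeta$ is not a root of unity. Hence Method 2.1 converges on $\mathcal C_p(\sqrt3/2)$ for every $p\neq2$, but not for $p=2$.

The maximum of $|H|$ on the unit circle is $2/\sqrt3$. So for every $p$ the method converges on $\mathcal C_p(\nu)$ when $\nu<\sqrt3/2$ and fails to do so when $\nu>\sqrt3/2$. For these parameters, (2.10) requires $\nu<1/4$.

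**Example 3.3** (A Lipschitz bound is not enough). Keep $\omega=4/3$ and $r=2/3$. Let $S=S_3$ and

$$M=I,\qquad N=\tfrac{49}{128}(S-I),\qquad B=\tfrac{49}{128}(S+I),\qquad b=-\tfrac{11}8\mathbf 1 .$$

With $x^\pm=(|x|\pm x)/2$ we have $G(x)=\frac{49}{64}(Sx^++x^-)+b$. Because $\|x^+-y^+\|_1+\|x^--y^-\|_1=\|x-y\|_1$, the map $G$ is a contraction in the 1-norm with constant $49/64<\sqrt3/2$.

Put $x^{(k)}=S^k(-3,0,5)^{\mathrm T}$. Then $8G(x^{(0)})=(38,-11,-11)^{\mathrm T}$, and

$$9x^{(2)}+6x^{(1)}+x^{(0)}=(27,27,-22)^{\mathrm T}=8\big[G(x^{(1)})+G(x^{(0)})\big].$$

This is (2.1) for $k=0$. Since $G$ commutes with $S$, (2.1) holds for all $k$, and the method has a cycle of period three. Thus the hypothesis $\|P\|_1+\|Q\|_1\le\nu$ in Theorem 2.2 cannot be replaced by the requirement that $G$ be $\nu$-Lipschitz in the 1-norm.

## 4. Conclusions

For the class $\|M^{-1}N\|_p+\|M^{-1}B\|_p\le\nu<1$, we have determined the full convergence domain of the AOR-like matrix splitting iteration, the worst-case factor on that domain, and the unique minimizer $\omega=r=1$ of this factor. The choice of $p$ affects only boundary points of the domain.

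These are statements about the whole class. A particular equation may converge for further parameters, or converge faster at another pair. Finding the exact domains for narrower classes, such as symmetric matrices, is a natural next question.
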